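# How Large Can the Information Gap Be? Sharp Limits on Experiments That Distinguish Probabilistic Neural Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether sensory populations represent likelihood functions or posterior distributions is a central question about Bayesian computation in the brain. Kuo and Walker (2026) proposed to answer it by varying the stimulus prior across contexts and maximizing the *information gap*, the cross-entropy difference between a likelihood decoder and a posterior decoder. In the designs they explored, the gap was much smaller under posterior coding. We ask whether any experiment can remove this asymmetry. We work with ideal decoders, finite stimulus and observation sets, and priors of full support, and we optimize over all priors, context frequencies and generative models.

With two contexts, the likelihood-coding gap can approach $\log 2$ nats, but the maximum gap of a noiseless posterior code is exactly $1/(4e)\approx0.092$. The maximizer is an essentially unique binary task in which context and observation each predict the stimulus with probability about $0.9$. For arbitrary populations, with any neural noise, the maximum advantage of the posterior decoder is exactly $1/(2e)$. With up to $K$ contexts, these two limits become $\log K-2\log\log K+O(1)$ and $\log K-\log\log K+O(1)$. The asymmetry between the best attainable gaps is thus unavoidable with two contexts, and disappears to leading order with many.

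## 1 Introduction and related work

A Bayesian observer combines sensory evidence with prior knowledge, but it is not known where in the brain this happens. Under the **likelihood coding hypothesis**, early sensory populations carry only the evidence (Ma et al., 2006; Walker et al., 2020). Under the **posterior coding hypothesis**, their responses already include the prior (Hoyer & Hyvärinen, 2002). Making such theories testable is itself difficult (Haefner et al., 2024; Lippl et al., 2024).

Kuo and Walker (2026) turned the question into a design problem. For a task with two context priors, they derived the gaps $\Delta_{\rm L}$ and $\Delta_{\rm P}$ by which the matched decoder beats the mismatched one under each hypothesis. They then searched numerically over several two-parameter families of priors with Gaussian sensory noise. They found $\Delta_{\rm P}$ up to an order of magnitude below $\Delta_{\rm L}$ for Gaussian priors, and close to zero for the other families. This leaves open whether a better experiment lies outside those families.

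In this work we optimize over all finite designs with full-support priors. Specifically, for ideal decoders we (1) prove that $\Delta_{\rm P}\le1/(4e)$ with two contexts and identify the optimal task; (2) prove the sharp bound $1/(2e)$ for two contexts without any assumption on the neural code; and (3) determine both limits, up to an additive constant, for any number of contexts. To our knowledge, no design-independent limit on $\Delta_{\rm P}$ has been studied before.

Several tools are classical. Lemma 1 is a form of the equivalence between biased-sampling likelihoods and logistic regression (Prentice & Pyke, 1979; Vardi, 1985; Geyer, 1994). The loss incurred at a single posterior is a lautum information (Palomar & Verdú, 2008), and we reduce it to two-point distributions by Gauss quadrature (Gautschi, 2004). The upper bound for many contexts ends with a crude form of the entropy comparisons of Harremoës and Topsøe (2001).

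## 2 Information gap

**Experimental paradigm.** We follow the setting of Kuo and Walker. A *design* is a Markov chain $c\to\theta\to x$ of context, stimulus and observation on finite sets. It is specified by frequencies $p(c)>0$, priors $p^c(\theta)>0$ and a generative model $p(x|\theta)$. A *population* is any countable-valued response $r$ jointly distributed with $(c,\theta,x)$. Logarithms are natural. We write
$$\eta_c(\theta)=p(c|\theta),\qquad \rho_c=p(c|r).$$

**Decoders.** A posterior decoder maps $r$ to a distribution over $\theta$. A likelihood decoder maps $r$ to a function $\ell(\theta)\ge0$ and, in context $c$, predicts $q^c\propto\ell\,p^c$. Both are *ideal*, meaning that their losses are the infima of expected cross-entropy. Define
$$G=(\text{loss of the likelihood decoder})-(\text{loss of the posterior decoder}).$$

**Likelihood coding hypothesis.** If $r$ encodes $p(x|\cdot)$ without noise, the gap is $\Delta_{\rm L}=-G$. Equations 1–2 of Kuo and Walker state that
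$$\Delta_{\rm L}=I(c;\theta|x)=H(c|x)-H(c|\theta).\tag{1}$$
With $K$ contexts, its supremum is $\log K$. This is approached by equiprobable contexts with nearly disjoint priors and an uninformative observation.

**Posterior coding hypothesis.** A *noiseless posterior code* is a response $r$ that is a one-to-one function of the posterior $p^c(\cdot|x)$. Its gap is $\Delta_{\rm P}=G$, the quantity evaluated in their Equations 3–5. For such a code, $c$ and $\theta$ are independent given $r$. The likelihood decoder loses only when the same posterior arises in more than one context.

The following formula covers every population (see Appendix A.1).

**Lemma 1.** *$G=\sum_r p(r)\inf_b F_r(b)$, where $b=(b_c)$ ranges over positive vectors and*
$$F_r(b)=\mathbb E\left[\log\frac{\sum_{c'}\rho_{c'}b_{c'}\eta_{c'}(\theta)}{b_c\,\eta_c(\theta)}\,\middle|\,r\right].\tag{2}$$

## 3 Task optimization with two contexts

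### 3.1 The optimal task for posterior-coding populations

**Task design: binary cue conflict.** Let $\theta$ be uniform on $\{A,B\}$. Let $c$ and $x$ be conditionally independent noisy copies of $\theta$, each correct with probability $p\in(\frac12,1)$.

The observation contradicts the context on a fraction $2p(1-p)$ of trials. On these trials the posterior is uniform in both contexts, and no other posterior is shared. Since (2) is symmetric and convex in $\log b$, equal weights are optimal. Hence
$$\Delta_{\rm P}=p(1-p)\log\frac1{4p(1-p)}.$$
This equals $1/(4e)$ at
$$p_*=\tfrac12\left(1+\sqrt{1-1/e}\right)\approx0.8975.$$

**Theorem 1.** *In every two-context design, a noiseless posterior code satisfies*
$$\Delta_{\rm P}\le\frac1{4e}.$$
*The binary task with $p=p_*$ attains the bound. Conversely, in any design attaining it, label each stimulus and each observation by its more probable context. Then the context and the two labels have the joint law of that binary task.*

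The proof is in Appendices A.2–A.4. Its difficulty is that each observation produces two posteriors, each of which may be shared with another observation. Coincidences can therefore form arbitrarily long chains. We bound the loss at one posterior by two moments of the prior ratio. We then divide that loss among the observations responsible, so that none is charged more than $1/(4e)$.

**Strategic task design.** In the optimal task, (1) gives $\Delta_{\rm L}\approx0.147>1/(4e)$. The same task therefore solves the problem of serving both hypotheses at once:
$$\max_{\text{two-context designs}}\min(\Delta_{\rm L},\Delta_{\rm P})=\frac1{4e}.$$
The round value $p=0.9$ achieves more than $99.9\%$ of this optimum.

The suprema of the two gaps differ by the factor $4e\log2\approx7.5$. This is not due to an inequality between the gaps of a single design (see Appendix A.5).

**Proposition 1.** *The ratio $\Delta_{\rm P}/\Delta_{\rm L}$ is unbounded over designs with two equiprobable contexts.*

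### 3.2 Arbitrary populations

Neural noise can confuse posteriors that are not identical, so Theorem 1 does not cover noisy populations. The next result needs no model of the response (see Appendix A.6).

**Theorem 2.** *For every two-context design and every population,*
$$-\log2\le G\le\frac1{2e}.$$
*Neither constant can be improved, and the upper bound is attained.*

In the extremal example, the population reports the stimulus when it is the expected one. Otherwise it emits a single undifferentiated surprise signal. This code favors the posterior decoder twice as strongly as any noiseless posterior code can.

## 4 Task optimization with many contexts

Since no choice of two priors overcomes these limits, we next vary the number of contexts (see Appendix A.7).

**Theorem 3.** *Take suprema over designs with at most $K$ contexts. As $K\to\infty$,*
$$\sup\Delta_{\rm P}=\log K-2\log\log K+O(1)$$
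*for noiseless posterior codes, and*
$$\sup G=\log K-\log\log K+O(1)$$
*for arbitrary populations. Every such design satisfies $\Delta_{\rm L}+\Delta_{\rm P}\le\log K$, and*
$$\sup\min(\Delta_{\rm L},\Delta_{\rm P})=\tfrac12\log K-O(\log\log K).$$

The design for $\Delta_{\rm P}$ makes the context act like one more piece of sensory evidence. The posterior records a set of such pieces, but not which of them came from the prior. The likelihood decoder therefore cannot tell which one to remove.

In summary, the suprema are:

| Quantity | Two contexts | At most $K$ contexts |
|---|---|---|
| $\Delta_{\rm L}$, likelihood code | $\log2$ | $\log K$ |
| $G$, arbitrary population | $1/(2e)$ | $\log K-\log\log K+O(1)$ |
| $\Delta_{\rm P}$, noiseless posterior code | $1/(4e)$ | $\log K-2\log\log K+O(1)$ |

## 5 Discussion and conclusions

A small posterior-coding gap is intrinsic to the two-context paradigm. No prior shape or generative model raises it above $1/(4e)$, and a binary cue-conflict task reaches that value. Any proposed design can now be scored against an absolute optimum. Larger gaps from a noiseless posterior code require more contexts.

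**Scope and limitations.** Our results concern ideal decoders and expected losses, and do not optimize finite-sample power. The upper bounds hold for every generative model and every discretization. Attaining them requires control over the generative model, and we do not determine the optimum for a prescribed one, such as Gaussian noise. The gap $\Delta_{\rm P}$ depends on exact coincidences of posteriors, whereas the bounds on $G$ do not. The many-context construction is asymptotic and is not meant as a laboratory protocol.

## A Technical appendices

### A.1 Derivation of Lemma 1

Condition on $r$ and let $\pi=p(\cdot|r)$ be the law of $\theta$. The ideal posterior decoder has loss $H(\pi)$.

Since $p^c(\theta)\propto p(\theta)\eta_c(\theta)$, the predictions of a likelihood decoder are exactly the families $q^c=b_c\eta_c\,g$, with $g(\theta)\ge0$ and normalizers $b_c$. Put $\bar q=\sum_c\rho_cq^c$. The loss equals
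$$-\mathbb E\log\bar q(\theta)+F_r(b)\ge H(\pi)+F_r(b).$$

Conversely, given any $b$, take $g=\pi/\sum_c\rho_cb_c\eta_c$ and $q^c=b_c\eta_cg/Z_c$, where $Z_c$ normalizes. Then $\sum_c\rho_cZ_c=1$. By Jensen's inequality, the loss is
$$H(\pi)+F_r(b)+\sum_c\rho_c\log Z_c\le H(\pi)+F_r(b).\qquad\blacksquare$$

### A.2 The loss at one shared posterior

When $\theta\sim\pi$ and $c\sim\rho$ are independent, write $\delta(\pi,\rho)$ for the infimum of (2). By A.1, it is also the infimum of $\sum_c\rho_cD_{\rm KL}(\pi\|q^c)$ over likelihood decoder outputs.

For two contexts, put $z=\eta_B/\eta_A$ and abbreviate $\rho=\rho_B$. Let $d(\cdot\|\cdot)$ be the binary KL divergence. We have $\delta=0$ for $\rho\in\{0,1\}$. Otherwise, (2) reads
$$\delta(\pi,\rho)=\min_{a>0}\mathbb E_\pi\,d(\rho\|q),\qquad q=\frac{az}{1+az}.\tag{3}$$
The objective is strictly convex in $\log a$, and its minimizer is characterized by $\mathbb E_\pi q=\rho$.

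**Lemma 2.** *Let $0<\rho<1$, and put*
$$\kappa=\mathbb E_\pi z\cdot\mathbb E_\pi z^{-1}\ge1,\qquad \Gamma=4\big(\rho^{-1/2}+(1-\rho)^{-1/2}\big)^{-2}.$$
*Then*
$$\text{(a)}\quad\delta\le\min(\rho,1-\rho)\log\kappa,\qquad\qquad\text{(b)}\quad\delta\le\Gamma\log\frac{1+\sqrt\kappa}2 .$$

*Proof of (a).* The output $\ell=\pi/p^B$ gives $q^B=\pi$ and $q^A\propto\pi/z$. Its excess loss is $(1-\rho)(\mathbb E\log z+\log\mathbb Ez^{-1})\le(1-\rho)\log\kappa$. Exchanging the contexts gives the other bound.

*Proof of (b).* Both sides depend on $\pi$ only through the law of $z$ up to scale, and both vanish when $z$ is constant.

**Reduction to two points.** Let $q$ be optimal in (3), and suppose its law $\nu$ has at least three atoms. Put $d\mu=d\nu/(q(1-q))$. Gauss quadrature gives a positive measure $\tilde\mu$ on two points of $(0,1)$ with the same moments of orders $0,1,2,3$ as $\mu$.

Then $d\tilde\nu=q(1-q)\,d\tilde\mu$ is a probability law. It gives the same means as $\nu$ to $q$, $q/(1-q)$ and $(1-q)/q$. Hence $\kappa$ and the optimality condition $\mathbb Eq=\rho$ are preserved.

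Let $\varphi(q)=q(1-q)\,d(\rho\|q)$. The fourth derivative of $-q(1-q)\log q$ is $-2q^{-3}-2q^{-2}$. Applying this also to $1-q$ shows that $\varphi^{(4)}<0$. So the cubic Hermite interpolant of $\varphi$ at the two nodes lies above $\varphi$. It follows that $\int\varphi\,d\mu\le\int\varphi\,d\tilde\mu$, which says that replacing $\nu$ by $\tilde\nu$ does not decrease $\delta$.

**Two points.** Let $z$ equal $\omega\ge1$ and $1$ with fixed probabilities $\pi_1$ and $\pi_2$. Then $\kappa=1+\pi_1\pi_2(\omega-1)^2/\omega$. For $\omega>1$, let $q_1>q_2$ be the optimal values of $q$, and set
$$V=\pi_1\pi_2(q_1-q_2)^2,\qquad P=q_1q_2,\qquad P'=(1-q_1)(1-q_2),$$
$$N=\rho-P,\qquad N'=1-\rho-P'.$$
All five quantities are positive. From $\mathbb Eq=\rho$ we obtain
$$\mathbb E\frac q{1-q}=\frac N{P'},\qquad \mathbb E\frac{1-q}q=\frac{N'}P,\qquad V=\rho N'-(1-\rho)P=(1-\rho)N-\rho P'.$$
Consequently
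$$\kappa^{-1}=\Big(1-\frac V{\rho N'}\Big)\Big(1-\frac V{(1-\rho)N}\Big),$$
with both factors positive. The AM–GM and Cauchy–Schwarz inequalities give
$$1-\kappa^{-1/2}\ge\frac V2\Big(\frac1{\rho N'}+\frac1{(1-\rho)N}\Big)\ge\frac{2V}{\Gamma\,(N+N')}.\tag{4}$$

Now differentiate in $\log\omega$. By the envelope theorem,
$$\delta'=\pi_1(q_1-\rho)=\frac V{q_1-q_2}.$$
On the other side,
$$\Big(\log\frac{1+\sqrt\kappa}2\Big)'=\frac{1-\kappa^{-1/2}}2\cdot\frac{\omega+1}{\omega-1}=\frac{1-\kappa^{-1/2}}2\cdot\frac{N+N'}{q_1-q_2}.$$
By (4), this is at least $\delta'/\Gamma$. Integrating from $\omega=1$ proves (b). ∎

### A.3 Dividing the loss among observations

Let $s_*=\log(2e-1)=1.48988\ldots$ and $\sigma(s)=e^s/(1+e^s)$, so that $\sigma_*=\sigma(s_*)=1-\frac1{2e}$. Define
$$U(s)=\Big(\frac{1+e^s}{2e}\Big)^{1/3},\qquad D(s)=\Big(\log\frac{1+e^s}2\Big)^{1/3},$$
the latter for $s\ge0$. Their common tangent at $s_*$ is $T(s)=1+\frac{\sigma_*}3(s-s_*)$. Put $\psi=\Psi^3/2$, where
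$$\Psi(s)=\begin{cases}0,&s\le-1.3,\\ T(s)-0.0175\,(s-s_*)^2,&-1.3<s\le s_*,\\ U(s),&s>s_*.\end{cases}$$
To six decimals, the middle piece is $0.555877+0.324166\,s-0.0175\,s^2$. It is positive and increasing on its interval.

**Lemma 3.**

1. *For all $s$, $\ \psi(s)+e^s\psi(-s)\le(1+e^s)/(4e)$. The inequality is strict if $|s|<s_*$.*
2. *For all $s$, $\ \psi(s)>s-1.3$.*
3. *If $s,s'>-1.3$ and $s+s'\ge0$, then $\Psi(s)+\Psi(s')\ge2D\big(\frac{s+s'}2\big)$. For $s,s'\ge s_*$, equality requires $s=s'=s_*$.*

*Proof.* **Curvature bounds.** We have
$$U''=\frac{U\sigma(3-2\sigma)}9>0,\qquad U'''=\frac{U\sigma(10\sigma^2-18\sigma+9)}{27}>0,$$
and $U''(s_*)>0.124$. Hence $U\ge T$ everywhere, and
$$U(s)\ge T(s)+0.062\,(s-s_*)^2\qquad(s\ge s_*).\tag{5}$$

With $f=D^3$ we have $\sigma=1-e^{-f}/2$ and
$$-9D''=f^{-5/3}\,\sigma\,\big(2\sigma-\tfrac32fe^{-f}\big).$$
Since $\frac32fe^{-f}<0.552<2\sigma$, the function $D$ is concave, so $D\le T$.

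For $0<f\le1$, concavity of $\sigma$ in $f$ gives $\sigma\ge0.5+0.316f$. This implies $\sigma\ge0.816\sqrt f$ and $2\sigma-0.552\ge1.08f$. Therefore $-9D''\ge0.881$ in this range, and
$$D(s)\le T(s)-0.0489\,(s-s_*)^2\qquad(0\le s\le s_*).\tag{6}$$

**Part 3.** Write $h=s-s_*$ and $h'=s'-s_*$, with $h\ge h'$. Since $T$ is affine, it cancels from the inequality. There are three cases.

- If $h+h'\ge0$, then $h\ge|h'|$. The claim and its equality case follow from (5), $D\le T$ and $0.062>0.0175$.
- If $h\le0$, then (6) supplies the term $0.02445(h+h')^2$, which is at least $0.0175(h^2+h'^2)$.
- If $h>0>h+h'$, then (5) and (6) supply $0.062h^2+0.02445(h+h')^2$. By Cauchy–Schwarz, this is at least $h'^2/(0.062^{-1}+0.02445^{-1})>0.0175\,h'^2$.

**Part 2.** The claim is trivial for $s<1.3$. On $[1.3,s_*]$ we have $\psi>0.4>s-1.3$. For $s>s_*$, the inequality $e^s/(4e)\ge s-\log4$ gives $\psi(s)\ge s-\log4+\frac1{4e}>s-1.295$.

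**Part 1.** The statement is invariant under $s\mapsto-s$. For $s\ge1.3$ we have $\psi(-s)=0$ and $\Psi(s)\le U(s)$, strictly when $s<s_*$.

For $0\le s<1.3$, put $y=s^2$, $\alpha=0.556-0.0175y$ and $\beta=0.3242$. Then $0\le\Psi(\pm s)\le\alpha\pm\beta s$. Therefore
$$\frac{\Psi(s)^3+e^s\Psi(-s)^3}{1+e^s}\le(\alpha^3+3\alpha\beta^2y)-\beta(3\alpha^2+\beta^2y)\,s\tanh\frac s2.\tag{7}$$
Expand the polynomials, and use the alternating-series bound $\tanh t\ge t-\frac{t^3}3+\frac{2t^5}{15}-\frac{17t^7}{315}$ on $[0,0.65]$. For $0\le y\le1.69$ this gives
$$\begin{aligned}\alpha^3+3\alpha\beta^2y&\le0.17188+0.15909y-0.005y^2,\\ \beta(3\alpha^2+\beta^2y)&\ge0.30066+0.01514y+0.00029y^2,\\ s\tanh(s/2)&\ge0.5y-0.04167y^2+0.00345y^3\ \ge 0.\end{aligned}$$
The product of the last two bounds is at least $0.15033y-0.005y^2+0.00055y^3+0.00004y^4$. So (7) is at most
$$0.17188+0.00876y-0.00055y^3-0.00004y^4.$$
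This polynomial increases on $[0,1.69]$. Its value at $1.69$ is below $0.1838<\frac1{2e}=0.18393\ldots$ ∎

### A.4 Proof of Theorem 1

**One posterior.** For a posterior $\pi$, let $s=\log\mathbb E_\pi z$ and $s'=\log\mathbb E_\pi z^{-1}$, so that $s+s'=\log\kappa\ge0$. We claim that
$$\delta(\pi,\rho)\le(1-\rho)\psi(s)+\rho\,\psi(s').\tag{8}$$
We may assume $0<\rho<1$. If $s'\le-1.3$, then Lemma 2(a) and Lemma 3(2) give
$$\delta\le(1-\rho)(s-1.3)<(1-\rho)\psi(s).$$
The case $s\le-1.3$ is symmetric. Otherwise, Hölder's inequality, Lemma 3(3) and Lemma 2(b) give in turn
$$(1-\rho)\psi(s)+\rho\,\psi(s')\ge\frac\Gamma8\big(\Psi(s)+\Psi(s')\big)^3\ge\Gamma\log\frac{1+\sqrt\kappa}2\ge\delta.\tag{9}$$

**Summation.** For each observation of positive probability, let $s_x=\log\frac{p(B|x)}{p(A|x)}$. The Markov property gives $p(B,\theta,x)=z(\theta)\,p(A,\theta,x)$. Hence the posterior $p^A(\cdot|x)$ has $s=s_x$, and the posterior $p^B(\cdot|x)$ has $s'=-s_x$.

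Average (8) over responses and regroup the terms by observation. By Lemma 3(1),
$$\Delta_{\rm P}\le\sum_xp(x)\,\frac{\psi(s_x)+e^{s_x}\psi(-s_x)}{1+e^{s_x}}\le\frac1{4e}.$$
Section 3.1 shows that the bound is attained.

**Equality.** Suppose $\Delta_{\rm P}=1/(4e)$. Then $|s_x|\ge s_*$ for every $x$, and (8) is an equality at every response.

Take $x$ with $s_x>0$ and let $\pi=p^A(\cdot|x)$. The right side of (8) is positive, so $\delta>0$ and $\pi$ also occurs in context $B$. Thus $|s'|\ge s_*$. Since (8) is strict for $s'\le-1.3$, we have $s'\ge s_*$.

Equality in (9) now forces $s=s'=s_*$, then $\rho=\frac12$ by the equality case of Hölder's inequality, and so $\delta=\frac12$. Taking $a=1$ in (3) gives
$$\frac12\le\frac12\,\mathbb E_\pi\log\frac{2+z+z^{-1}}4\le\frac12\log\frac{2+2e^{s_*}}4=\frac12 .$$
So $z+z^{-1}=4e-2$ on the support of $\pi$, which means $\eta_B\in\{p_*,1-p_*\}$. The two values have equal $\pi$-mass because $s=s'$. Undoing the conditioning on $c=A$ gives $\Pr(\eta_B=p_*\mid x)=p_*$.

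The case $s_x<0$ is symmetric, and every stimulus lies in the support of one of these posteriors. Finally, $\rho=\frac12$ at all of them, so $\Pr(c=A,s_x>0)=\Pr(c=B,s_x<0)$. As $|s_x|=s_*$ throughout, the two signs of $s_x$ are equiprobable. This is the law of the binary task. ∎

### A.5 Proof of Proposition 1

Let $\theta\in\{0,1\}$ with $p(\theta=1)=\varepsilon$. For $\omega>1$, set $z(0)=\omega^{-2}$ and $z(1)=\omega^{-1}$. Let $x\in\{0,1\}$ equal $1$ with odds $\omega z(\theta)$.

The pairs $(c,x)=(A,1)$ and $(B,0)$ share a posterior, with $\rho=1/(1+\omega)$. This response and $\theta=1$ occur together with probability $\varepsilon/2$. As $\varepsilon\to0$, the condition $\mathbb Eq=\rho$ forces $q(0)\to\rho$, and hence $q(1)\to\frac12$. Therefore
$$\liminf_{\varepsilon\to0}\frac{\Delta_{\rm P}}\varepsilon\ge\frac12\,d\Big(\frac1{1+\omega}\Big\|\frac12\Big),\qquad\frac{\Delta_{\rm L}}\varepsilon\le\frac{I(c;\theta)}\varepsilon\le d\Big(\frac1{1+\omega}\Big\|\frac1{1+\omega^2}\Big).$$
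As $\omega\to\infty$, the two bounds tend to $\frac12\log2$ and $0$.

Mixing two designs on disjoint stimulus and observation sets averages their gaps, by (1) and Lemma 1. Mix the example equally with a copy in which the contexts are exchanged. This makes the contexts equiprobable and preserves both gaps. ∎

### A.6 Proof of Theorem 2

**Lower bound.** The likelihood decoder's loss is at least $H(\theta|r,c)$, so $G\ge-I(c;\theta|r)\ge-\log2$. Sharpness follows from (1).

**Attainment.** Let $\theta$ be uniform on $K$ values and let $x=\theta$. Let $\eta_c(\theta)$ be proportional to $t$ if $c=\theta$, and to $1$ otherwise. Take $r$ to be the unordered set $\{c,\theta\}$. Singletons contribute zero. For pairs, equal weights are optimal in (2) by symmetry and convexity. Thus
$$G=\frac{K-1}{K-1+t}\log\frac{1+t}2.\tag{10}$$
For $K=2$ and $t=2e-1$, this equals $1/(2e)$.

**Upper bound.** Put $u=2e-1$ and $\gamma=(e-1)/u$. At a response with $v=\rho_A-\rho_B$, choose $b_B/b_A=(1+\gamma v)/(1-\gamma v)$. Define
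$$W(v,z)=\frac{1+v}2+\frac{1-v}2\cdot\frac{1+\gamma v}{1-\gamma v}\,z,\qquad M(z)=\max_{|v|\le1}W(v,z).$$
The integrand in (2) is $\log W(v,z)$ when $c=A$, and $\log W(-v,1/z)$ when $c=B$. Conditioning on $\theta$, it suffices to prove
$$\log M(z)+z\log M(1/z)\le\frac{1+z}{2e}.\tag{11}$$
By symmetry we may take $z\ge1$.

For the first term, use the identity
$$2W=1+z+v\Big(1-\frac zu\Big)-\frac{2\gamma(1-\gamma)}{1-\gamma v}\,zv^2 .$$
The last fraction exceeds $0.342$, and $8(0.342)u^2>53$. Maximizing the resulting quadratic in $v$ gives
$$M(z)\le\bar M(z):=\frac{1+z}2+\frac{(z-u)^2}{53z}.$$

For the second term,
$$z\log M(1/z)\le z\big(M(1/z)-1\big)=\max_{|v|\le1}\frac{1-v}2\Big(\frac{1+\gamma v}{1-\gamma v}-z\Big)=:\chi(z).$$
The function $\chi$ is convex and vanishes for $z\ge z_1:=3-2/e$. Also $\chi(1)\le\frac\gamma{4(1-\gamma)}<0.1581$.

For $z\ge z_1$, let $y=(z-u)/(2e)\ge-1$. The inequality $e^y\ge1+y+y^2/3$ gives
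$$\exp\frac{1+z}{2e}\ge\frac{1+z}2+\frac{(z-u)^2}{12e}\ge\bar M(z),$$
which proves (11).

On $[1,z_1]$, the left side of (11) is at most the convex function $\bar M(z)/1.3+\log1.3-1+\chi(z)$. Its endpoint values are below $0.362$ and $0.549$. The right side is affine, with endpoint values above $0.367$ and $0.600$. ∎

### A.7 Proof of Theorem 3

Write $m=\log K$ and take $K$ large. All implied constants are absolute.

**Upper bounds.** Taking $b\equiv1$ in Lemma 1 gives
$$G\le\mathbb E\Big[H(\eta)+\log\sum_c\rho_c\eta_c\Big].$$
For any population, $\sum_c\rho_c\eta_c\le\|\eta\|_2$. For a noiseless posterior code, conditional independence gives $\mathbb E[\rho|\theta]=\eta$, so Jensen's inequality replaces the sum by $\|\eta\|_2^2$. It remains to bound $H(\eta)+j\log\|\eta\|_2$ for $j=1,2$.

Let $\varepsilon$ be the total mass of the entries $\eta_c\ge K^{-1/2}$. Then
$$H(\eta)\le\log2+(1-\varepsilon/2)m,\qquad\|\eta\|_2\le\varepsilon+K^{-1/4}.$$
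We have $\max_{y>0}(j\log y-my/2)=-j\log m+O(1)$, and $mK^{-1/4}$ is bounded. This gives the bound $m-j\log m+O(1)$.

**Lower bound for arbitrary populations.** Take $t=K/m$ in (10).

**Lower bound for posterior codes: the design.** Let $h=\lceil\log_2m\rceil$. Take disjoint blocks of contexts $C_1,\dots,C_h$ of sizes $n_i=2^{h-i}\lfloor K/2^h\rfloor$. Then $2^{-i-1}K\le n_i\le2^{-i}K$.

The stimulus $\theta=(\theta_1,\dots,\theta_h)$ is uniform on $\prod_iC_i$. For $c\in C_i$, define
$$f_c(\theta)=\begin{cases}t_i:=3n_i/m,&c=\theta_i,\\1,&\text{otherwise},\end{cases}\qquad o_c(\theta)=\frac m{n_i}f_c(\theta).$$
Let $\eta_c\propto f_c$. The observation $x$ is a set of contexts that, given $\theta$, contains each $c$ independently with odds $o_c(\theta)$. The normalizing constants of $\eta$ and of $p(x|\theta)$ do not depend on $\theta$.

For a nonempty set $S$, let $E_S$ be the event that $c\notin x$ and $x\cup\{c\}=S$. On this event, for $c\in C_i$,
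$$p(\theta,c,x)\propto n_i\prod_{c'\in S}o_{c'}(\theta).$$
All trials in $E_S$ therefore share one posterior $\pi_S$. Under $\pi_S$ the coordinates are independent, and $\theta_i$ has weight $t_i$ on $S_i=S\cap C_i$ and weight $1$ elsewhere. Given $E_S$, the context is independent of $\theta$, with law $\rho^S_c\propto n_i$ for $c\in S_i$.

The likelihood decoder's excess loss is a sum of nonnegative KL terms, and its output is constant on each $E_S$. Hence
$$\Delta_{\rm P}\ge\sum_S\Pr(E_S)\,\delta(\pi_S,\rho^S).\tag{12}$$

Call $S$ *good* if $0.9m\le|S_i|\le1.1m$ for all $i$. The size of $(x\cup\{c\})\cap C_i$ is within $2$ of a $\mathrm{Binomial}\big(n_i-1,\frac m{n_i+m}\big)$ variable. Also $\Pr(c\in x)\le3/m+m/n_h$. By Chernoff's bound, the events $E_S$ with $S$ good have total probability $1-O(1/m)$.

**The loss at a good set.** Fix a good $S$ and let $w_i=\rho^S(S_i)\propto2^{-i}|S_i|$. Then $w_i\le3\cdot2^{-i}$. For $i<h$,
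$$\frac{w_i}{\sum_{k\ge i}w_k}\le\frac{1.1}{1.55}<\frac{2.7}{3.7}\le\pi_S(\theta_i\in S_i).\tag{13}$$

Construct a random context $J$ by scanning $i=1,\dots,h-1$. At step $i$, if $\theta_i\in S_i$, toss a coin to decide whether to stop and set $J=\theta_i$. Choose its bias so that the probability of stopping, given that step $i$ is reached, equals the left side of (13). This is possible by (13) and the independence of the coordinates. If the scan never stops, draw $J$ uniformly from $S_h$.

Then $J$ has the same law $\rho^S$ as $c$. Keep only the term $c'=J$ in the sum in (2). The terms $\mathbb E\log b_J$ and $\mathbb E\log b_c$ cancel, leaving
$$\delta(\pi_S,\rho^S)\ge\mathbb E\log f_J(\theta)-\mathbb E\log f_c(\theta)-H(\rho^S).$$
Using $w_i\le3\cdot2^{-i}$, and in particular $w_h\le3/m$, we obtain
$$\begin{aligned}\mathbb E\log f_J&\ge\sum_{i<h}w_i\log t_i\ge m-\log m-O(1),\\ \mathbb E\log f_c&\le\sum_i\frac{w_i}{|S_i|}\log t_i\le\frac1{0.9},\\ H(\rho^S)&\le\log(1.1m)+H(w)=\log m+O(1).\end{aligned}$$
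So $\delta\ge m-2\log m-O(1)$ at every good set. By (12), the same bound holds for $\Delta_{\rm P}$.

**Tradeoff.** In Lemma 1, take $b_c=1/\rho_c$ wherever $\rho_c>0$. This gives $\Delta_{\rm P}\le H(c|\theta)-H(c|r)$. Adding (1) yields
$$\Delta_{\rm L}+\Delta_{\rm P}\le H(c|x)\le\log K.$$

Finally, the design above uses at least $K/4$ contexts. On the same contexts there is a design with $\Delta_{\rm L}\ge m-O(1)$. Mixing the two equally, as in A.5, makes both gaps at least $m/2-\log m-O(1)$. ∎
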